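\documentclass[10pt, DIV=12]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MSO}{\ensuremath{\mathit{MSO}_2}}
\newcommand{\Adj}{\mathit{Adj}}
\newcommand{\One}{\mathit{One}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tow}{tow}

\title{Representing Models Of MSO Formulas By Counting Subfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
   Courcelle's theorem has a counterpart in knowledge compilation. Ku\v{c}era
   and Martinek proved that the models of a monadic second order (\MSO{})
   formula $\varphi$ on a graph of treewidth $w$ with $n$ vertices and edges in
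   total have a sentential decision diagram (SDD) of size at most
   $f(w+|\varphi|)\cdot n$, where $f$ is computable. They proved the same for
   ordered binary decision diagrams (OBDDs) when $w$ is the pathwidth. We give a
   short, self-contained proof of both size bounds. It fixes one cut of one
   graph and counts the subfunctions across that cut by induction on the
   formula. The diagrams are then read off from the subfunctions. No automata,
   transition tables, logical types, or nice tree decompositions are needed. For
   completeness, we also prove the accompanying lower bound for OBDDs on graphs
   of bounded treewidth, using an argument of Razgon.
\end{abstract}

\section{Introduction}

Monadic second order logic (\MSO{}) describes a graph property by quantifying
over vertices, edges, and sets of either. By the theorem of \citet{C90}, each
such property is decidable in linear time on graphs of bounded treewidth. A
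formula with free variables may have exponentially many models on a given graph,
and one would like to store them in a small structure that supports counting and
enumeration. Two standard choices are the ordered binary decision diagrams
(OBDDs) of \citet{B86} and the sentential decision diagrams (SDDs) of
\citet{D11}.

\citet{KM26} showed that an SDD of fixed-parameter linear size always exists,
the parameter being the treewidth plus the size of the formula. With pathwidth
in place of treewidth, they obtained an OBDD. Their proof designs a dynamic
program on a nice tree decomposition. It gives states, forget tables, and join
tables for every construct of the logic, colors the vertices to handle
adjacency, and carries bit vectors to check that each object variable receives
one value. The tables are verified and then translated into diagrams.

Database theory offers a second route. \citet{ABS15, ABS16} use tree encodings
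and tree automata to compute the lineage of an MSO query on an instance of
bounded treewidth by a circuit of bounded treewidth. For bounded pathwidth they
obtain an OBDD of constant width. \citet{BS17} show that a circuit of bounded
treewidth has few subfunctions at every node of a suitable v-tree, and that few
subfunctions imply a small SDD. Once the free variables are encoded as unary
facts, these results combine to give linear bounds as well.

Both routes first construct a machine that evaluates the formula. We observe
that a size bound needs no such machine, because the subfunctions can be counted
directly. On a fixed graph, an atomic formula is a boolean function with few
subfunctions across any cut with a small boundary. A connective at most
multiplies the counts, and a quantifier at most exponentiates them. This
induction concerns a single cut, so it never has to say how information passes
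from one bag to the next. Of the two routes above, we keep only the final step
of Bova and Szeider, and we prove it in full.

The individual ideas have precedents. The product and power set bounds for
conjunction and quantification come from automata theory. \citet{CM18} prove
them for the width of structured circuits by transforming the circuits, and
prove the power set bound for OBDDs too. \citet{CCMMV26} use subfunction counts
in place of dynamic programming to analyze the compilation of CNFs and circuits.
Our counting lemma is a weak form of the finite index property of \MSO{}, which
is usually proved by a Myhill--Nerode induction on the formula \citep{AF93} or by
a Feferman--Vaught theorem \citep[see][]{M04}. Those proofs compare different
graphs, and so they need labeled boundaries, a gluing operation, and rules for
variables whose values are split between the glued parts. Our contribution is
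the resulting short proof: the weak form, for one graph and with everything
encoded propositionally, needs none of this and is already sufficient.

Section~\ref{sec:background} fixes the terminology and
Section~\ref{sec:results} states the theorems. We count subfunctions in
Section~\ref{sec:count} and deduce the upper bounds in Sections~\ref{sec:sdd}
and~\ref{sec:obdd}. The rest is not needed for these bounds.
Section~\ref{sec:lb} proves the lower bound, Section~\ref{sec:notes} improves the
constants for prenex formulas, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

We work in the setting of \citet{KM26}.

\subsection{Graphs And Decompositions}

Graphs $G=(V,E)$ are finite, simple, undirected, and have at least one vertex.
The elements of $V\cup E$ are called \emph{objects}. A set of vertices
\emph{covers} each of its members and each edge with both ends in it.

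A \emph{tree decomposition} of $G$ is a tree whose nodes carry sets of vertices,
called \emph{bags}, such that every object is covered by a bag and the bags
containing any given vertex form a connected subtree. Its \emph{width} is the
largest size of a bag minus one. The \emph{treewidth} of $G$ is the least width
of a tree decomposition. For the \emph{pathwidth}, the tree must be a path.

\subsection{Monadic Second Order Logic}

An \MSO{} variable has the vertex sort or the edge sort. It is either an
\emph{object variable}, whose value is one object of that sort, or a \emph{set
variable}, whose value is a set of them. The atoms are $x=y$, $x\in y$, and
$\Adj(x,y)$, the last saying that the vertex $x$ is an end of the edge $y$. From
formulas $\psi$ and $\rho$ we may form $\neg\psi$, $\psi\wedge\rho$, and
$\exists x\,\psi$, where $x$ is a variable of any kind that is free in $\psi$. We
read $\forall$ as $\neg\exists\neg$. In the size $|\varphi|$, an atom counts
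three and a connective or quantifier counts one. Thus $\varphi$ has at most
$|\varphi|$ variables.

\subsection{Decision Diagrams}

An \emph{OBDD} is a rooted acyclic digraph with leaves labeled $0$ or $1$. Each
inner node tests a variable and has one outgoing edge for each of its two
values. All paths test the variables in one fixed strict order. An assignment
selects a path from the root, whose leaf gives the value. The size is the number
of nodes.

A \emph{v-tree} is a rooted tree whose leaves are distinct propositional
variables and whose inner nodes have a left and a right child. An \emph{SDD}
respecting its node $t$ is a terminal or a decomposition. A \emph{terminal} is a
constant or, if $t$ is a leaf, a literal of $t$. A \emph{decomposition} is a set
$\{(p_1,s_1),\dots,(p_j,s_j)\}$ and represents $\bigvee_i (p_i\wedge s_i)$. Here
the \emph{primes} $p_i$ are SDDs respecting nodes of the left subtree of $t$, the
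\emph{subs} $s_i$ are SDDs respecting nodes of the right subtree, and every
assignment satisfies exactly one prime. A terminal adds $1$ to the size and a
decomposition adds its number of pairs. Shared parts are counted once.

\section{The Results}\label{sec:results}

We first encode the models of a formula as the models of a boolean function.

\begin{definition}[Decision variables]
   For an \MSO{} variable $x$ and an object $u$ of the same sort, the
   \textbf{decision variable} $x_u$ stands for $x=u$ if $x$ is an object
   variable, and for $u\in x$ if $x$ is a set variable. The set
   $\D_{\varphi,G}$ consists of all $x_u$ with $x$ free in $\varphi$.
\end{definition}

Let $\One(x)$ be the function saying that exactly one of the variables $x_u$ is
true. Let $C_\varphi$ be the conjunction of $\One(x)$ over the free object
variables $x$ of $\varphi$. The assignments to $\D_{\varphi,G}$ that satisfy
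$C_\varphi$ correspond bijectively to the assignments to the free variables of
$\varphi$.

\begin{definition}[The function of a formula]
   The function $\F_{\varphi,G}$ is true on those assignments to
   $\D_{\varphi,G}$ that satisfy $C_\varphi$ and encode a model of $\varphi$ on
   $G$, and is false on all others.
\end{definition}

Put $\tow(0,c)=c$ and $\tow(d+1,c)=2^{\tow(d,c)}$, and define the computable
functions
\[
   K(k)=\tow(k,4^{k+2}),\qquad f(k)=2k\cdot K(k)\cdot 2^{K(k)}.
\]
The following are Theorems~1--3 of \citet{KM26}, with explicit constants. The
first is the main one.

\begin{theorem}\label{thm:sdd}
   For every \MSO{} formula $\varphi$ and every graph $G=(V,E)$ of treewidth
   $w$, the function $\F_{\varphi,G}$ has an SDD of size at most $f(k)\cdot n$,
   where $k=w+|\varphi|$ and $n=|V|+|E|$.
\end{theorem}

\begin{theorem}\label{thm:obdd}
   For every \MSO{} formula $\varphi$ and every graph $G=(V,E)$ of pathwidth
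   $w$, the function $\F_{\varphi,G}$ has an OBDD of size at most $f(k)\cdot n$,
   where $k=w+|\varphi|$ and $n=|V|+|E|$.
\end{theorem}

\begin{theorem}\label{thm:lb}
   There is an \MSO{} formula $\kappa$ such that, for every integer $w\geq1$,
   there are arbitrarily large graphs $G=(V,E)$ of treewidth at most $w$ for
   which every OBDD of $\F_{\kappa,G}$ has size at least $(|V|/w)^{w/4}$.
\end{theorem}

Theorem~\ref{thm:sdd} follows from three facts. A set of objects with a small
boundary gives few subfunctions (Lemma~\ref{lem:mso}). A tree decomposition
arranges the objects into nested sets with small boundaries
(Lemma~\ref{lem:layout}). Few subfunctions at all nodes of a v-tree give a small
SDD (Lemma~\ref{lem:sdd}).

\section{Counting Subfunctions}\label{sec:count}

We identify a boolean function with its extensions that ignore additional
variables.

\begin{definition}[Subfunctions]
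   Let $F$ be a boolean function and $Y$ a set of variables. Substituting an
   assignment $a\colon Y\to\{0,1\}$ into $F$ gives the \textbf{subfunction}
   $F|_a$ of the remaining variables. We write $N_Y(F)$ for the number of
   distinct functions $F|_a$.
\end{definition}

\subsection{Connectives And Quantifiers}

For a set $Z$ of propositional variables, $\exists Z\,F$ is the disjunction of
$F|_c$ over all assignments $c$ to $Z$.

\begin{lemma}\label{lem:rules}
   The following hold for all sets of variables $Y$ and $Z$.
   \begin{enumerate}[label={(\alph*)}]
      \item If $F$ is a boolean combination of $F_1,\dots,F_j$, then
         $N_Y(F)\leq N_Y(F_1)\cdots N_Y(F_j)$.
      \item $N_Y(\exists Z\,F)\leq 2^{N_Y(F)}$ for every boolean function $F$.
   \end{enumerate}
\end{lemma}

\begin{proof}
   In (a), the tuple $(F_1|_a,\dots,F_j|_a)$ determines $F|_a$. In (b), we have
   \[
      (\exists Z\,F)|_a=\exists (Z\setminus Y)\,\bigvee_{a'}F|_{a'},
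   \]
   where $a'$ ranges over the assignments to $Y$ that agree with $a$ on
   $Y\setminus Z$. The right side depends only on which of the $N_Y(F)$
   subfunctions of $F$ occur in the disjunction.
\end{proof}

\subsection{Subfunctions Of An \MSO{} Formula}

\begin{definition}[Boundary]
   The \textbf{star} of a vertex consists of the vertex and its incident edges.
   The \textbf{boundary} $\partial A$ of a set $A\subseteq V\cup E$ is the set
   of vertices whose star has an object in $A$ and an object outside $A$.
\end{definition}

\begin{lemma}\label{lem:mso}
   Let $\varphi$ be an \MSO{} formula, let $A$ be a set of objects of a graph
   $G$ with $|\partial A|\leq w+1$, and let $k=w+|\varphi|$. Let $Y$ consist of
   all $x_u$ such that $u\in A$ and $x$ is a free or bound variable of
   $\varphi$. Then $N_Y(\F_{\varphi,G})\leq K(k)$.
\end{lemma}

\begin{proof}
   Write $N$ for $N_Y$ and $\F_\psi$ for $\F_{\psi,G}$. A subfunction of
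   $\One(x)$ depends only on whether zero, one, or more of the variables
   $x_u\in Y$ are true. So $N(\One(x))\leq3$, and $N(C_\psi)\leq3^{|\varphi|}$
   for every subformula $\psi$ by Lemma~\ref{lem:rules}(a). We prove by
   induction that $N(\F_\psi)\leq\tow(d,4^{k+2})$ for every subformula $\psi$ of
   depth at most $d$, where atoms have depth $0$. This suffices, as $\varphi$
   has depth at most $k$.

   \emph{Atoms.} Call a disjunction of terms \emph{unsplit} if each term has all
   its variables in $Y$ or all outside $Y$. It has at most two subfunctions: the
   constant $1$, and the disjunction of the terms outside $Y$. For an atom
   $\psi$ we have $\F_\psi=C_\psi\wedge H$, with $H$ as follows. If $\psi$ is
   $x=y$ or $x\in y$, then $H=\bigvee_u(x_u\wedge y_u)$, which is unsplit. If
   $\psi$ is $\Adj(x,y)$, then
   \[
      H=\Bigl(\,\bigvee_{v\notin\partial A}\ \bigvee_{e\ni v}(x_v\wedge y_e)\Bigr)
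      \vee\bigvee_{v\in\partial A}\Bigl(x_v\wedge\bigvee_{e\ni v}y_e\Bigr).
   \]
   The first parenthesis is unsplit by the definition of $\partial A$. Each
   $x_v$ and each $\bigvee_{e\ni v}y_e$ is unsplit too. In all cases, $H$ is
   thus a boolean combination of at most $2w+3$ unsplit disjunctions, and
   $N(\F_\psi)\leq3^{|\varphi|}\cdot2^{2w+3}\leq4^{k+2}$.

   \emph{Induction step.} Let $Z_x$ be the set of all decision variables $x_u$
   of $x$. By the definition of $\F$,
   \[
      \F_{\neg\psi}=C_\psi\wedge\neg\F_\psi,\qquad
      \F_{\psi\wedge\rho}=\F_\psi\wedge\F_\rho,\qquad
      \F_{\exists x\,\psi}=\exists Z_x\,\F_\psi.
   \]
   If $\psi$ and $\rho$ have depth at most $d$, then $C_\psi$, $\F_\psi$, and
   $\F_\rho$ each have at most $M=\tow(d,4^{k+2})$ subfunctions. By
   Lemma~\ref{lem:rules}, each function on a left side has at most
   $\max(M^2,2^M)=2^M$ subfunctions, since $M\geq4$.
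\end{proof}

\subsection{Sets With A Small Boundary}

We use the decomposition of $G$ only through the following standard separation
property.

\begin{lemma}\label{lem:layout}
   Let $G$ be a graph.
   \begin{enumerate}[label={(\alph*)}]
      \item If $G$ has treewidth $w$, then its objects are the leaves of a
         rooted tree in which every inner node has two children and
         $|\partial A_t|\leq w+1$ for every node $t$. Here $A_t$ is the set of
         objects in the subtree rooted at $t$.
      \item If $G$ has pathwidth $w$, then its objects can be ordered so that
         $|\partial A|\leq w+1$ for every prefix $A$.
   \end{enumerate}
\end{lemma}

\begin{proof}
   Take a decomposition of width $w$, and for each object $u$ choose a node
   $p(u)$ whose bag covers $u$.

   (a) Root the tree and attach each object $u$ to $p(u)$ as a new leaf with the
   same bag. Replace each node with more than two children by a binary tree of
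   copies of that node. This is still a tree decomposition of width $w$. A
   vertex of $\partial A_t$ lies in a bag inside the subtree of $t$ and in a bag
   outside it, hence in the bag of $t$. Finally, \emph{prune} the tree: delete
   the nodes with $A_t=\emptyset$, and merge each node that has a single child
   with that child. This creates no new sets $A_t$.

   (b) Sort the objects by the position of $p(u)$ on the path. If a prefix $A$
   ends with $u$, then a vertex of $\partial A$ lies in a bag at or before
   $p(u)$ and in a bag at or after $p(u)$, hence in the bag of $p(u)$.
\end{proof}

\section{Upper Bound For SDDs And Treewidth}\label{sec:sdd}

The passage from subfunctions to SDDs is due to \citet{BS17}, who call the
equivalence classes below \emph{factors}.

\begin{lemma}\label{lem:sdd}
   Let $F$ be a function of $m\geq1$ variables. Suppose that a v-tree on these
   variables satisfies $N_{Y_t}(F)\leq K$ for every node $t$, where $Y_t$ is the
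   set of variables in the subtree of $t$. Then $F$ has an SDD of size at most
   $2mK2^K$.
\end{lemma}

\begin{proof}
   For assignments $a,a'$ to $Y_t$, write $a\sim_t a'$ if $F|_a=F|_{a'}$. This
   equivalence has at most $K$ classes. Call a function of $Y_t$
   \emph{$t$-invariant} if it is constant on each class. There are at most $2^K$
   such functions. Proceeding from the leaves, we give each of them an SDD
   respecting $t$.

   At a leaf, every function is a terminal. Let $t$ have left child $l$ and
   right child $r$, and let $g$ be $t$-invariant. If $a\sim_l a'$ and
   $b\sim_r b'$, then $F|_{a\cup b}=F|_{a'\cup b}=F|_{a'\cup b'}$, and therefore
   \begin{equation}\label{eq:congruence}
      g(a\cup b)=g(a'\cup b').
   \end{equation}
   Let $p_1,\dots,p_j$ be the indicator functions of the classes of $\sim_l$,
   and let $a_1,\dots,a_j$ be representatives of these classes.
   By~\eqref{eq:congruence}, every $g|_{a_i}$ is $r$-invariant and
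   \[
      g=\bigvee_{i=1}^{j}\bigl(p_i\wedge g|_{a_i}\bigr).
   \]
   The $p_i$ are $l$-invariant, and every assignment satisfies exactly one of
   them. So this is a decomposition with $j\leq K$ pairs, all of whose primes
   and subs have already been built.

   At the root, $F$ itself is invariant, because $F|_a$ is the constant $F(a)$.
   Each of the $2m-1$ nodes has added at most $K2^K$ to the size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdd}]
   Let $m=|\D_{\varphi,G}|\leq kn$. If $m=0$, a constant suffices. Otherwise,
   take the tree of Lemma~\ref{lem:layout}(a) and replace each leaf $u$ by any
   v-tree on the variables $x_u\in\D_{\varphi,G}$. Discard the objects that have
   no such variable and prune as before.

   If a node of the resulting v-tree comes from a node $t$ of the original tree,
   its variables are exactly those $x_u\in\D_{\varphi,G}$ with $u\in A_t$. They
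   give at most $K(k)$ subfunctions of $\F_{\varphi,G}$ by Lemma~\ref{lem:mso}.
   Any other node has at most $k$ variables, which give at most $2^k\leq K(k)$
   subfunctions. Lemma~\ref{lem:sdd} now yields an SDD of size at most
   $f(k)\cdot n$.
\end{proof}

\section{Upper Bound For OBDDs And Pathwidth}\label{sec:obdd}

Here we use the classical OBDD whose nodes are subfunctions \citep{B86}.

\begin{proof}[Proof of Theorem~\ref{thm:obdd}]
   List $\D_{\varphi,G}$ as $z_1,\dots,z_m$, object by object, in the order of
   Lemma~\ref{lem:layout}(b). A prefix $z_1,\dots,z_i$ consists of the variables
   of a prefix of the objects and at most $k$ further variables. The former give
   at most $K(k)$ subfunctions of $\F_{\varphi,G}$ by Lemma~\ref{lem:mso}, and
   each further variable at most doubles this number.

   For $0\leq i\leq m$, let level $i$ have one node for each subfunction $g$
   obtained by fixing $z_1,\dots,z_i$. If $i<m$, the node tests $z_{i+1}$ and
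   points to $g|_{z_{i+1}=0}$ and $g|_{z_{i+1}=1}$ on level $i+1$. The nodes of
   level $m$ are constants and serve as leaves. Each node computes its
   subfunction, so the root computes $\F_{\varphi,G}$. There are at most
   $(kn+1)\,2^kK(k)\leq f(k)\cdot n$ nodes.
\end{proof}

\section{Lower Bound For OBDDs And Treewidth}\label{sec:lb}

\citet{KM26} derive their lower bound from a theorem of \citet{R14}. We include
Razgon's argument, shortened by the use of ternary trees and K\H{o}nig's theorem.
The latter states that in a bipartite graph, the largest size of a matching
equals the least number of vertices that meet all edges.

\subsection{The Formula And The Graphs}

Let $X$ be a vertex set variable and $W$ an edge set variable. The formula
\[
   \kappa=\neg\exists y\,\bigl(\neg(y\in W)\wedge
   \neg\exists x\,(\Adj(x,y)\wedge x\in X)\bigr)
\]
has the function
$\F_{\kappa,G}=\bigwedge_{e=\{u,v\}\in E}(X_u\vee W_e\vee X_v)$.

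Let $c=\lceil w/2\rceil$. For a rooted tree $T$, form $T[c]$ by replacing each
node with a clique on $c$ vertices and joining the cliques of adjacent nodes
completely. Its treewidth is at most $2c-1\leq w$, as the bag of a node can
consist of its clique and the clique of its parent. Let $G_h=T_h[c]$, where $T_h$
is the complete ternary tree with $3^h$ leaves. Then $G_h$ has at most $w4^h$
vertices.

\begin{lemma}\label{lem:matching}
   For $h\geq1$, every ordering of the vertices of $G_h$ has a prefix that is
   joined to its complement by a matching of size $hc$.
\end{lemma}

\begin{proof}
   Any graph $T[c]$ stays connected after the deletion of fewer than $c$
   vertices, since every clique keeps a vertex. Hence, if its vertices are split
   into two parts of size at least $c$, fewer than $c$ vertices cannot meet all
   edges between the parts. By K\H{o}nig's theorem, a matching of size $c$ joins
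   the parts. This settles $h=1$.

   For $h>1$, the subtrees below the root give disjoint copies $H_1,H_2,H_3$ of
   $G_{h-1}$. By induction, $H_i$ contains a matching $M_i$ of size $(h-1)c$
   between some prefix $P_i$ of the ordering and its complement. Number the
   copies so that $P_1\subseteq P_2\subseteq P_3$. The graph $G_h-V(H_2)$ has
   the form $T[c]$. It has at least $c$ vertices in $P_2$, supplied by $M_1$,
   and at least $c$ outside $P_2$, supplied by $M_3$. So it contains a matching
   of size $c$ between $P_2$ and its complement, which we add to $M_2$.
\end{proof}

\subsection{Proof Of The Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
   Consider an OBDD for $\F_{\kappa,G_h}$, and order the vertices $v$ as it
   orders the variables $X_v$. Lemma~\ref{lem:matching} gives a matching
   $\{u_i,v_i\}$, $1\leq i\leq hc$, and a prefix $Y$ of the variable order that
   contains every $X_{u_i}$ and no $X_{v_i}$. Set $W_e=0$ on the matching,
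   $W_e=1$ on the other edges, and $X_v=1$ on the unmatched vertices. The
   function becomes $\bigwedge_i(X_{u_i}\vee X_{v_i})$, in which the $2^{hc}$
   assignments to the $X_{u_i}$ give distinct subfunctions. Thus
   $N_Y(\F_{\kappa,G_h})\geq2^{hc}$. The node reached after reading an
   assignment to $Y$ determines the subfunction. So the number of nodes is at
   least $2^{hc}\geq(4^h)^{w/4}\geq(|V(G_h)|/w)^{w/4}$.
\end{proof}

\section{Additional Notes}\label{sec:notes}

We chose $f$ to keep the proof short. For a prenex formula with $q$ quantifier
alternations, \citet[Section~8.2]{KM26} bound their state space by a tower of
$q+1$ exponentials, with extra terms at its levels caused by consistency
checking. They ask whether a cleaner bound is possible. Counting subfunctions
gives a tower with no terms at the intermediate levels.

\subsection{Formulas In Prenex Form}

\begin{lemma}\label{lem:prenex}
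   If $\varphi$ is in prenex form with $q$ quantifier alternations, then
   Lemma~\ref{lem:mso} holds with $L=\tow\bigl(q+1,(w+5)^{2|\varphi|}\bigr)$ in
   place of $K(k)$.
\end{lemma}

\begin{proof}
   We first show that $N(\F_\psi)\leq(w+5)^2$ for every atom $\psi$. For
   equality and membership, the earlier argument gives $3\cdot3\cdot2$. A model
   of $\F_{\Adj(x,y)}$ has exactly two true variables, $x_v$ and $y_e$ with
   $v\in e$. So the subfunctions are among the following: the constant $0$; the
   one in which no variable of the atom has been set to true; the one in which
   both have been; one for each $x_v$ with $v\in\partial A$; and those in which
   only some $y_e$ has been set to true. The last are determined by the one or
   two ends of $e$ outside $A$, which lie in $\partial A$. With
   $s=|\partial A|$, the total is at most $3+2s+\binom{s}{2}\leq(w+5)^2$.

   Now replace each atom $\psi$ of $\varphi$ by $\F_\psi$, and each quantifier
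   on $x$ by the same quantifier on $Z_x$. If $x$ is an object variable, guard
   the quantifier as $\exists Z_x(\One(x)\wedge\cdots)$ or
   $\forall Z_x(\neg\One(x)\vee\cdots)$. The conjunction of the result with
   $C_\varphi$ is $\F_\varphi$. The guards and $C_\varphi$ can be moved inside
   all later quantifiers, on whose variables they do not depend. This leaves at
   most $q+1$ quantifier blocks in front of a boolean combination of at most
   $|\varphi|$ functions, one for each atom and one for each object variable.
   Apply Lemma~\ref{lem:rules}(a), and then part (b) once per block. Negations
   do not change the count.
\end{proof}

\subsection{Saving An Exponential With Dummy Variables}

With Lemma~\ref{lem:prenex}, the OBDD of Section~\ref{sec:obdd} has size
$O(2^{|\varphi|}L\,|\varphi|\,n)$ for pathwidth $w$. The factor $2^K$ in
Lemma~\ref{lem:sdd} can be avoided by allowing dummy variables in the v-tree, a
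device of \citet[Section~5.1.2]{KM26}. At each inner node $t$, replace the right
child $r$ by a new node with left child $r$ and a fresh variable as its right
child. Every $r$-invariant function is then a decomposition at the new node,
with the class indicators of $\sim_r$ as primes and constants as subs. It
therefore suffices to build the class indicators at each original node, and $F$
at the root. Each costs at most $K+K^2$, so the total size is $O(K^3m)$. For a
prenex formula and treewidth $w$, this gives an SDD of size
$O(L^3\,|\varphi|\,n)$.

\section{Conclusion}\label{sec:conclusion}

The two upper bounds of \citet{KM26} follow from one estimate: across a cut of a
graph, the number of subfunctions of $\F_{\varphi,G}$ is bounded in terms of
$|\varphi|$ and the size of the boundary. The formula enters only in this
estimate, and the decomposition only supplies the cuts.

Like the original statements, our theorems concern the size of the diagrams, and
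we make no claim about the time needed to construct them. Lemma~\ref{lem:mso}
bounds all subformulas on the same cuts, so it may also help in analyzing
compilers that assemble a diagram from the diagrams of the atoms.

\end{document}
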